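# Low-rank Matrix Estimation under Convex Constraints: Message Passing, Phase Transitions and the Absence of a Hard Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse or discrete constraints on the factors of a low-rank matrix can create a hard phase, in which message passing misses the Bayes-optimal error. We ask whether convex constraints can do the same. We study the spiked Wishart model with $N$ samples in dimension $M$. The spike is drawn from a log-concave distribution on $\mathbb R^M$, with no independence between coordinates.

If the prior is isotropic and $M\ge N$, there is no hard phase. At every noise level a polynomial-time message passing algorithm attains the minimum mean-squared error, and recovery is possible exactly above the spectral threshold. The condition is sharp: for every aspect ratio $M/N<1$, some log-concave prior has a hard phase. Any such phase lies within a universal factor of the spectral threshold. For non-negative spikes there is no hard phase at any aspect ratio.

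The proofs rest on a sharp, dimension-free differential inequality for the state evolution of a log-concave measure. We derive it from a new supermartingale of stochastic localization.

## I. Introduction

### A. Problem setting

Lesieur, Krzakala and Zdeborová [1] described low-rank estimation with a general prior through one algorithm, Low-RAMP, and its state evolution. They found hard phases for sparse priors and for many communities, and showed that a large skewness forces one. Their criterion goes in one direction only. To know that a prior has no hard phase, one must examine its entire state evolution curve.

We show that a structural property, convexity, decides the question for a large class of priors. We observe

$$Y=\sqrt{\beta/M}\;uv^\top+Z\in\mathbb R^{N\times M}. \tag{1}$$

Here $u$, $v$ and $Z$ are independent, $u$ and $Z$ have independent standard Gaussian entries, and $M/N\to\alpha\in(0,\infty)$. The noise parameter of [1] is $\Delta=\alpha/\beta$. We write $\lambda=\beta^2/\alpha$, so that the spectral threshold is $\lambda=1$.

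The spike $v$ has a known **log-concave** density $P_M$ on $\mathbb R^M$, with

$$\mathbb E|v|^2=M,\qquad \|\mathrm{Cov}(v)\|_{\rm op}\le K$$

for a constant $K$. The prior is *isotropic* if it has mean zero and identity covariance. Since the sign of $v$ may not be identifiable, we measure the error by

$$\mathrm{MMSE}_M=\min_{\hat X}\ M^{-2}\,\mathbb E\|vv^\top-\hat X(Y)\|_F^2 .$$

Log-concavity of the prior does not make the problem convex. The likelihood contains the factor $\exp\{\beta|Yv|^2/(2M+2\beta|v|^2)\}$, and the posterior is in general not log-concave.

### B. Preliminaries on state evolution

Let $y_s=sv+G_s$, where $G$ is an independent Brownian motion in $\mathbb R^M$. The posterior of $v$ given $y_s$ has density proportional to

$$P_M(x)\exp\big(\langle y_s,x\rangle-s|x|^2/2\big). \tag{2}$$

Call its mean $\eta(s,y_s)$ and its covariance $A_s$. The Brascamp–Lieb inequality [2] gives $A_s\preceq I/s$, so $\eta(s,\cdot)$ is $1/s$-Lipschitz. Put

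$$f_M(s)=M^{-1}\,\mathbb E|\eta(s,y_s)|^2 .$$

These functions are non-decreasing, take values in $[0,1]$, and are uniformly Lipschitz by Theorem 3 below. We assume that $f_M\to f$ pointwise, which always holds along a subsequence. The state evolution is

$$q_{t+1}=f\big(\Gamma(q_t)\big),\qquad \Gamma(q)=\frac{\lambda q}{1+\beta q}. \tag{3}$$

As in [1], a point $(\alpha,\beta)$ is in the *hard phase* if the Bayes error is smaller than the error $1-q^2$ at the fixed point that (3) reaches from an arbitrarily small positive overlap.

The distribution (2) is log-concave, so its mean can be approximated in polynomial time in the usual oracle model for log-concave sampling [3]. "Polynomial time" refers to this model, with $\alpha$, $\beta$ and $f$ known to the algorithm.

We use two standard facts about $P_M$. Its Poincaré constant is $O(\sqrt M)$ [4], so $|v|^2/M\to1$ in probability. All moments of $|v|^2/M$ are bounded, by Borell's lemma.

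### C. Examples

- **Convex bodies.** The uniform measure on any convex body in isotropic position is covered. This includes $\ell_p$ balls, simplices and spectrahedra.
- **Independent entries.** Laplace, uniform and centered exponential entries are covered.
- **Non-negative spikes.** A non-negative log-concave variable satisfies $\mathbb Ev_i^2\le2(\mathbb Ev_i)^2$. Every log-concave prior on $\mathbb R_+^M$ therefore has $|\mathbb Ev|^2\ge M/2$.

### D. Main results and related work

A local computation suggests the answer. For centered, independent entries of unit variance and skewness $\kappa_3$, the expansion of [1] gives $f(s)=s+(\kappa_3^2/2-1)s^2+o(s^2)$. The bifurcation of (3) at $\lambda=1$ is then of first order when $\kappa_3^2>2+2\sqrt\alpha$. A log-concave variable has $\kappa_3^2\le4$, so this cannot happen when $\alpha\ge1$.

This computation does not exclude a jump at larger overlap, which is how the hard phase of sparse PCA arises in [1]. We prove that for log-concave priors it gives the global answer, even with dependent coordinates.

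**Theorem 1 (no hard phase).** *Assume one of the following.*

*(a) The prior is isotropic, and at least one of $\alpha\ge1$, $\beta\ge1$, $\lambda\ge3$, $\lambda\le2/5$ holds.*

*(b) $|\mathbb Ev|^2\ge M/12$, with $\alpha$ and $\beta$ arbitrary.*

*Let $q_*$ be the largest fixed point of (3). Then*
$$\lim_{M\to\infty}\mathrm{MMSE}_M=1-q_*^2 .$$
*For every $\varepsilon>0$, a polynomial-time algorithm has error at most $1-q_*^2+\varepsilon+o(1)$. In case (a), $q_*>0$ if and only if $\lambda>1$.*

**Theorem 2 (the boundary $\alpha=1$ is sharp).** *Let $\alpha<1$, and let the entries of $v$ be independent centered exponential variables of unit variance. There is $\beta_1<\sqrt\alpha$ such that $\limsup \mathrm{MMSE}_M<1$ for all $\beta\in(\beta_1,\sqrt\alpha)$. On this interval $q=0$ is a stable fixed point of (3).*

Thus all isotropic log-concave priors are free of a hard phase, at all noise levels, if and only if $\alpha\ge1$.

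The main ingredient is a statement in fixed dimension.

**Theorem 3.** *Take any log-concave density on $\mathbb R^M$, with covariance $\Sigma$, and write $f=f_M$. For all $s>0$:*

*(i) $f(s)-f(0)\le 2s\,\mathrm{tr}\,\Sigma^2/M$.*

*(ii) $sf''(s)\le c\,f'(s)$ with $c=0.086$. Hence $sf'(s)\le(1+c)(f(s)-f(0))$.*

*(iii) If the density is isotropic, then $f(s)\le s+s^2+s^3/2$ and*
$$\frac{d}{ds}\Big(\frac{s}{f(s)}+s\Big)\ \ge\ \frac{\min(s,1)}{32}.\qquad\text{In particular,}\quad sf'<f+f^2. \tag{4}$$

The coefficient of $f^2$ in (4) cannot be lowered, since the exponential prior has $f(s)=s+s^2+o(s^2)$.

Part (i) also controls the symmetric model of [1] at every rank.

**Theorem 4 (any rank).** *Let $Y_{ij}=x_i^\top x_j/\sqrt N+\sqrt\Delta\,Z_{ij}$ for $i<j$. Let the $x_i$ be i.i.d., centered and log-concave on $\mathbb R^r$ with covariance $\Sigma$, and put $\Delta_c=\|\Sigma\|_{\rm op}^2$. For $\Delta>2\Delta_c$, no estimator of $(x_i^\top x_j)_{i<j}$ has asymptotically smaller mean-squared error than zero does.*

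For comparison, the ratio $\Delta_{\rm IT}/\Delta_c$ found in [1] grows like $r/(4\log r)$ for $r$ communities, and like $1/(4\rho\log(1/\rho))$ at sparsity $\rho$.

The relation to earlier work is as follows.

- **Optimality of message passing.** The replica formula for i.i.d. priors is proved in [5, 6]. Bayes-optimality of message passing was shown for particular priors [7, 8], or under a condition on the fixed points that has to be checked for each prior [9]. In the spiked Wigner model with i.i.d. subgaussian entries, polynomials of degree $o(N)$ cannot beat message passing at a stable fixed point [10]. Theorem 1 identifies a class of priors for which no estimator at all can beat it.

- **Convex constraints.** Cone-constrained and non-negative PCA were studied in [11, 12], through constrained maximum likelihood and iterative methods. We know of no earlier result on the exact Bayes error and its attainability for general convex constraints.

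- **Convex geometry.** The process (2) is Eldan's stochastic localization [13]. In our notation, Guan's bound [14], which led to the solution of the slicing problem [15], says that $f'\le C$ for isotropic measures. Potentials in the eigenvalues of $A_s$ are a standard tool in that literature.

- **Moment measures.** The case $s=0$ of our Lemma 5, and its proof, are due to Chen and Klartag [16] and to Letwin [17], building on [18]. Theorem 3(i) follows from their bound by a known Stein-kernel argument [19, 20]. What we add is the curvature term in Lemma 5, the trace inequality of Lemma 6, and the supermartingale $\mathrm{tr}\,A_s^3(I+9sA_s)^{-1}$. These give the sharp inequality (4).

- **Statistical tools.** Sections II and III adapt known methods: Gaussian conditioning [21, 22], interpolation [23], and the area argument of [7].

## II. Message passing

### A. The iteration and its state evolution

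We use a form of Low-RAMP in which orthogonalization takes the place of the Onsager term. Suppose first that side information $y_h$ is available, where $h\ge0$ and $f(h)>0$. Under the hypotheses of Theorem 1, $f(h)>0$ for every $h>0$. Define

$$s_0=h,\qquad q_t=f(s_t),\qquad r_t=\frac{\beta q_t}{1+\beta q_t},\qquad s_{t+1}=h+\Gamma(q_t)=h+\frac{\beta r_t}{\alpha}. \tag{5}$$

These sequences are non-decreasing. Put $\kappa_t=q_t-q_{t-1}$ and $\rho_t=r_t-r_{t-1}$, with $q_{-1}=r_{-1}=0$. If $\kappa_t=0$, a fixed point has been reached and we keep the previous iterate.

Start from $y^0=y_h$. For $t=0,1,\dots$:

1. Set $\hat v_t=\eta(s_t,y^t)$. Let $e_0,\dots,e_t$ be the Gram–Schmidt orthonormalization of $\hat v_0,\dots,\hat v_t$.
2. Let $\Pi_t$ project orthogonally to $d_0,\dots,d_{t-1}$, and set
$$a_t=\Pi_tYe_t+\sqrt{\beta\kappa_t}\sum_{l<t}\sqrt{N\rho_l}\,d_l .$$
3. Set $\hat u_t=(1+\beta q_t)^{-1}\sum_{l\le t}\sqrt{\beta\kappa_l}\,a_l$. Let $d_0,\dots,d_t$ be the orthonormalization of $\hat u_0,\dots,\hat u_t$.
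4. Let $\Pi'_t$ project orthogonally to $e_0,\dots,e_t$, and set
$$b_t=\Pi_t'Y^\top d_t+\sqrt{\beta\rho_t/\alpha}\sum_{l\le t}\sqrt{M\kappa_l}\,e_l,\qquad y^{t+1}=y^t+\sqrt{\beta\rho_t/\alpha}\;b_t .$$

**Lemma 1.** *For fixed $t$, both $|\hat v_t|^2/M$ and $\langle\hat v_t,v\rangle/M$ tend to $q_t$ in probability. This remains true if $y^0$ and the evaluations of $\eta$ have errors of norm $o_P(\sqrt M)$, even if the errors depend on $Y$.*

*Proof.* Consider first the run without errors. Condition on $u$, $v$, $y_h$ and the products of $Z$ with the directions used so far. On the orthogonal complements of these directions, $Z$ is still a standard Gaussian matrix. Hence, on an enlarged probability space,

$$\Pi_tZe_t=\Pi_t\xi_t,\qquad \Pi'_tZ^\top d_t=\Pi'_t\zeta_t,$$

where each $\xi_t$ and $\zeta_t$ is a standard Gaussian vector independent of everything before it. The projections change these vectors by $O_P(1)$.

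We show by induction that, up to errors $o_P(\sqrt M)$,

$$a_t=\sqrt{\beta\kappa_t}\,u+\xi_t,\qquad b_t=\sqrt{\beta\rho_t/\alpha}\,v+\zeta_t . \tag{6}$$

Suppose (6) holds before time $t$. Then $(y^0,\dots,y^t)$ is within $o_P(\sqrt M)$ of a tuple that has, jointly with $v$, the law of $(y_{s_0},\dots,y_{s_t})$.

The means $m_l=\eta(s_l,y_{s_l})$ form a martingale closed by $v$. So for $l\le k$,

$$\mathbb E\langle m_l,m_k\rangle=\mathbb E\langle m_l,v\rangle=Mf_M(s_l).$$

Each $m_l$ is a Lipschitz function of $v$ and of independent Gaussian vectors. By the Poincaré inequality, these inner products have variance $O(M^{3/2})$. As $\eta(s_l,\cdot)$ is Lipschitz, the $\hat v_l$ have the same limiting inner products. (When $s_0=0$, $\hat v_0$ is simply the prior mean.) Therefore

$$e_t=\frac{\hat v_t-\hat v_{t-1}}{\sqrt{M\kappa_t}}+o_P(1),\qquad \langle v,e_t\rangle=\sqrt{M\kappa_t}+o_P(\sqrt M),$$

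with $\hat v_{-1}=0$. The same argument for the Gaussian vector $u$ gives $\langle u,d_l\rangle=\sqrt{N\rho_l}+o_P(\sqrt M)$ for $l<t$. Now

$$\Pi_tYe_t=\sqrt{\beta/M}\,\langle v,e_t\rangle\Big(u-\sum_{l<t}\langle u,d_l\rangle d_l\Big)+\Pi_t\xi_t ,$$

which gives the first half of (6). That half gives the value of $\langle u,d_t\rangle$, and the second half follows in the same way.

With high probability $\|Y\|_{\rm op}=O(\sqrt M)$, and the normalized Gram matrices are bounded away from singularity. On this event, each step turns input errors $o(\sqrt M)$ into output errors $o(\sqrt M)$, or $o(1)$ for the unit vectors. This proves the last assertion. ∎

We always project the output onto the ball of radius $2\sqrt M$, so that errors also converge in expectation. The error of $\hat v_t$ per coordinate tends to $1-q_t$, and that of $\hat v_t\hat v_t^\top$ tends to $1-q_t^2$.

### B. Spectral initialization

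**Lemma 2.** *Let the prior be isotropic, and let $\delta>0$ satisfy $(1-2\delta)\lambda>1$. There is $h>0$ with the following property. For each $t$, a polynomial-time algorithm that sees only $Y$ has error at most $1-q_t^2+o(1)$, where $q_t$ is given by (5) with $\alpha$ replaced by $\alpha/(1-2\delta)$.*

*Proof.* Split the rows into blocks $Y_1,Y_2,Y_3$ of relative sizes $1-2\delta,\delta,\delta$. Let $e$ be the top right singular vector of $Y_1$. This block is above the spectral threshold, so $\langle e,v\rangle^2/M$ tends in probability to an explicit constant $\omega>0$ [24]. Let $\sigma$ be the sign of $\langle e,v\rangle$.

Put $d=Y_2e/|Y_2e|$, and let $u_2$ be the second block of $u$. The law of large numbers gives

$$\sqrt{\beta/M}\,\langle u_2,d\rangle\to\sigma\sqrt h,\qquad h=\delta\,\Gamma(\omega).$$

By Gaussian conditioning in the block $Y_2$,

$$b:=(I-ee^\top)Y_2^\top d+\sqrt{hM\omega}\;e=\sigma\sqrt h\,v+\zeta+o_P(\sqrt M),$$

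where $\zeta$ is standard Gaussian and independent of $(u,v,Y_1)$. The same is true of $\sigma\zeta$. So $\sigma\sqrt h\,b$ is side information $y_h$ for the block $Y_1$, up to an error allowed by Lemma 1.

Run the iteration on $Y_1$ from both $\sqrt h\,b$ and $-\sqrt h\,b$. One of the two outputs has error $1-q_t^2+o_P(1)$. For either output $\hat v$,

$$\frac{|Y_3\hat v|^2}{\delta NM}=\beta\,\frac{\langle v,\hat v\rangle^2}{M^2}+\frac{|\hat v|^2}{M}+o_P(1).$$

We can therefore estimate $\|vv^\top-\hat v\hat v^\top\|_F^2/M^2$ consistently for both outputs and keep the better one. ∎

## III. Replica potential and Bayes-optimality

Put $i(s)=\frac12\int_0^s(1-f)$ and $\vartheta(q)=\log(1+\beta q)+\beta(1-q)$. The replica potential with side information is

$$R(h,q)=i\big(h+\Gamma(q)\big)-\tfrac12\Gamma(q)(1-q)+\frac{\vartheta(q)-\vartheta(1)}{2\alpha}.$$

Since $\vartheta'=-\alpha\Gamma$,

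$$\partial_qR(h,q)=\tfrac12\Gamma'(q)\big[q-f(h+\Gamma(q))\big]. \tag{7}$$

We use the I-MMSE formula [25]: in a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean-squared error.

**Lemma 3.** *For all $h\ge0$ and $q\in[0,1]$, $\ \limsup M^{-1}I(v;Y,y_h)\le R(h,q)$.*

*Proof.* Let $I(k,h)$ be the mutual information between $v$ and the first $k$ rows together with $y_h$. Let $E(k,h)\in[0,1]$ be the corresponding minimum error per coordinate. Then $\partial_hI=ME/2$.

Condition on the first $k-1$ rows and on $y_h$, and let $m$ and $C$ be the mean and covariance of $v$. Row $k$ has conditional covariance $I+(\beta/M)(mm^\top+C)$, whose log-determinant is at most

$$\log(1+\beta|m|^2/M)+\beta\,\mathrm{tr}\,C/M .$$

Given $v$, the row is Gaussian with log-determinant $\log(1+\beta|v|^2/M)$. The maximum-entropy property of the Gaussian and Jensen's inequality give

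$$2\big[I(k,h)-I(k-1,h)\big]\le\vartheta\big(1-E(k-1,h)\big)-\mathbb E\log(1+\beta|v|^2/M).$$

Bound the concave function $\vartheta$ by its tangent at $q$. With $\delta=\alpha\Gamma(q)/M$, this yields

$$I(k,h)\le I(k-1,h)+\delta\,\partial_hI(k-1,h)+c_M,$$

where $2c_M\to\vartheta(q)-\vartheta(1)-\alpha\Gamma(q)(1-q)$.

Let $\bar I(k,h)$ be the average of $I(k,\cdot)$ over $[h,h+\tau]$. It satisfies the same inequality, and its derivative in $h$ is $M/(2\tau)$-Lipschitz. Hence

$$\bar I(k,h)\le\bar I(k-1,h+\delta)+c_M+M\delta^2/(4\tau).$$

Iterating gives $I(N,h)\le\bar I(0,h+N\delta)+Nc_M+O(1/\tau)$. Divide by $M$, let $M\to\infty$, and then let $\tau\to0$. ∎

Consider the condition

> **(U)** For every $h>0$, the equation $q=f(h+\Gamma(q))$ has exactly one solution $q(h)\in[0,1]$.

**Lemma 4.** *If (U) holds and $f>0$ on $(0,\infty)$, then $\liminf\mathrm{MMSE}_M\ge1-q_*^2$.*

*Proof.* By monotonicity and continuity of $f$, the recursion (5) converges to $q(h)$, and $q(h)\downarrow q_*$ as $h\downarrow0$. Write $E_M(h)=E(N,h)$. Lemma 1 gives

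$$\limsup E_M(h)\le1-q(h)\qquad(h>0). \tag{8}$$

By (7), $q(h)$ is the unique minimizer of $R(h,\cdot)$. By the envelope theorem, the minimum $R^*(h)$ has derivative $(1-q(h))/2$. Since $1-f(s)\le1/s$,

$$R^*(h_1)\le R(h_1,1)=i(h_1+\Gamma(1))\le i(h_1)+\Gamma(1)/(2h_1).$$

Use $I(N,h_1)\ge I(0,h_1)$, and Lemma 3 at $h_0$, where $0<h_0<h_1$. We obtain

$$\liminf\int_{h_0}^{h_1}E_M\ \ge\ 2i(h_1)-2R^*(h_0)\ \ge\ \int_{h_0}^{h_1}(1-q(h))\,dh-\frac{\Gamma(1)}{h_1}.$$

As $h_1$ is arbitrary, this and (8) imply $E_M\to1-q$ in $L^1_{\rm loc}(0,\infty)$.

Let $m$ and $C$ be the mean and covariance of $v$ given $(Y,y_h)$. We have $-E_M'(h)=\mathbb E\|C\|_F^2/M$, so $\int_0^\infty M^{-2}\,\mathbb E\|C\|_F^2\,dh\le1/M$. Every subsequence therefore has a further subsequence along which, for almost every $h$,

$$E_M(h)\to1-q(h),\qquad M^{-2}\,\mathbb E\|C\|_F^2\to0 .$$

Fix such an $h$. By orthogonality, $M^{-1}\mathbb E|m-\hat v_t|^2\to q(h)-q_t$. Letting $t\to\infty$ shows that $|m|^2/M\to q(h)$ in probability. The convergence also holds in $L^2$, because all moments are bounded. Thus

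$$M^{-2}\,\mathbb E\big\|\mathbb E[vv^\top\mid Y,y_h]\big\|_F^2=M^{-2}\,\mathbb E\|mm^\top+C\|_F^2\to q(h)^2 .$$

The minimum matrix error given $(Y,y_h)$ tends to $1-q(h)^2$, and it is at most $\mathrm{MMSE}_M$. Let $h\downarrow0$. ∎

## IV. General results about log-concave priors

This section proves parts (ii) and (iii) of Theorem 3. Part (i) and Lemma 5 are proved in the Appendix.

### A. Skewness of the posterior

Let $\nu$ have density $e^{-V}$ on $\mathbb R^M$, with $V(x)-s|x|^2/2$ convex for some $s\ge0$. Work in an eigenbasis of its covariance, with eigenvalues $a_1,\dots,a_M$. Let $T_{ijk}$ be the third central moments, and put $t_{ijk}=T_{ijk}/\sqrt{a_ia_ja_k}$.

**Lemma 5.** *For every continuous $\gamma\ge0$,*
$$\sum_{i,j,k}t_{ijk}^2\,\gamma(a_i)\gamma(a_j)\le4\sum_i\frac{\gamma(a_i)^2}{1+4sa_i}.$$

In dimension one and at $s=0$, this is the bound $\kappa_3^2\le4$. The denominator expresses that the Gaussian factor in (2) reduces the skewness.

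**Lemma 6.** *Let $U$ be convex and $C^2$ on $(0,\infty)$. Put $w(a,b)=(U'(a)-U'(b))/(a-b)$ and $w(a,a)=U''(a)$. Suppose that $aU''(a)$ is non-decreasing and that*
$$w(a,b)\le\frac{a+b}2\sqrt{\frac{U''(a)U''(b)}{ab}}. \tag{9}$$
*Then*
$$\sum_{i,j,k}w(a_i,a_j)\,T_{ijk}^2\le4\sum_i\frac{a_i^3U''(a_i)}{1+4sa_i}.$$

*Proof.* Put $g_i=\sqrt{a_iU''(a_i)}$. By (9), the left side is at most $\frac12\sum t_{ijk}^2\,g_ig_j(a_i+a_j)a_k$. Summing over the cyclic permutations of $(i,j,k)$,

$$\sum_{\rm cyc}g_ig_j\big[2a_ia_j-(a_i+a_j)a_k\big]=\sum_{\rm cyc}a_ig_i\,(a_j-a_k)(g_j-g_k)\ge0 .$$

The tensor $t$ is symmetric, so the left side is at most $\sum t_{ijk}^2(a_ig_i)(a_jg_j)$. Apply Lemma 5. ∎

### B. Evolution of the covariance

The mean $m_s$ and covariance $A_s$ of (2) satisfy the filtering equations [13]

$$dm_s=A_s\,d\widetilde G_s,\qquad d(A_s)_{ij}=\sum_k(T_s)_{ijk}\,d\widetilde G_{s,k}-(A_s^2)_{ij}\,ds,$$

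where $\widetilde G$ is a Brownian motion. All moments of $v$ are finite, so the stochastic integrals below are martingales.

Write $\langle g(a)\rangle=M^{-1}\mathbb E\,\mathrm{tr}\,g(A_s)$. The first equation gives $f'=\langle a^2\rangle$.

In Itô's formula for $\mathrm{tr}\,U(s,A_s)$, the second-order term is $\frac12\sum w(a_i,a_j)T_{ijk}^2\,ds$. So whenever $U(s,\cdot)$ satisfies the hypotheses of Lemma 6,

$$\frac d{ds}\langle U\rangle\le\Big\langle\partial_sU-a^2U'+\frac{2a^3U''}{1+4sa}\Big\rangle . \tag{10}$$

**Proof of Theorem 3(ii).** The function $U=a^2$ satisfies those hypotheses. With $x=sa$, (10) reads

$$f''(s)\le2\Big\langle a^3\,\frac{1-4x}{1+4x}\Big\rangle . \tag{11}$$

The maximum of $2x(1-4x)/(1+4x)$ over $x\ge0$ is $(\sqrt2-1)^2/2<0.086$. Hence $sf''\le c\langle a^2\rangle=cf'$. Integrating $(sf')'\le(1+c)f'$ gives the second assertion. ∎

### C. The sharp inequality

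Let the prior be isotropic. Then $A_0=I$, $f(0)=0$, $f'(0)=1$ and $\langle a\rangle=1-f$. The best linear estimator and Theorem 3(i) give

$$\frac s{1+s}\le f(s)\le2s. \tag{12}$$

Inequality (11) involves a third moment of the eigenvalues, whose derivative involves a fourth, and so on. The following function closes this hierarchy:

$$W(s,a)=\frac{a^3}{1+9sa}.$$

**Step 1: $\langle W\rangle\le1$ for all $s$.** Put $k=9s$, $z=ka$ and $p=1/(1+z)$. Then

$$\partial_sW=-\frac{9a^4}{(1+z)^2},\qquad W'=\frac{a^2(3+2z)}{(1+z)^2},\qquad W''=\frac{2a(3+3z+z^2)}{(1+z)^3}=\frac{2(1-p^3)}k .$$

In particular $aW''$ is increasing, and $W''/a=2(p+p^2+p^3)$.

To check (9), let $z',p'$ correspond to a second point $b$, and put $\pi=\sqrt{pp'}$. Since $k^2W'=2z-1+p^2$,

$$k\,w(a,b)=2-pp'(p+p')\le2(1-\pi^3).$$

By Cauchy–Schwarz, $k$ times the right side of (9) is at least $(z+z')(\pi+\pi^2+\pi^3)$. As $z+z'\ge2/\pi-2$, this is at least $2(1-\pi^3)$. So (9) holds.

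The expression inside the bracket in (10) is

$$\frac{a^4}{(1+z)^3}\Big[\frac{12+12z+4z^2}{1+4z/9}-(12+14z+2z^2)\Big].$$

It is non-positive, as one sees by clearing the denominator and comparing coefficients. Therefore $\langle W\rangle\le W(0,1)=1$.

**Step 2: $f''(s)\le2+3s$.** Put $y=1-1/a$, so that $x=s+xy$. Then

$$x-36x^2=s+xy-36x^2\le s+y^2/144 .$$

The right side is non-negative, so

$$a^3\,\frac{1-4x}{1+4x}=W\Big(1+\frac{x-36x^2}{1+4x}\Big)\le W\Big(1+s+\frac{y^2}{144}\Big). \tag{13}$$

Let $\ell$ be the tangent line of $W(s,\cdot)$ at $a=1$. Direct computation gives

$$W-\ell=\frac{(a-1)^2\big[(1+k)^2a+2+k\big]}{(1+k)^2(1+ka)}\ \ge\ Wy^2 .$$

We have $W(s,1)\ge1-9s$ and $0\le W'(s,1)\le3$. With Step 1 and (12),

$$\langle Wy^2\rangle\le1-W(s,1)+W'(s,1)f\le15s .$$

Inserting this and (13) into (11) gives $f''\le2+2s+15s/72\le2+3s$.

**Step 3: proof of Theorem 3(iii).** Put $F(s)=s+s^2+s^3/2$ and $D=F-f$. By Step 2, $D$ is convex, and $D(0)=D'(0)=0$. Hence $f\le F$. By (12), $D(\tau)\le2\tau^2$ for $\tau\le1$. The derivative in (4) equals $(f+f^2-sf')/f^2$.

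*Suppose $s\le1/10$.* Write $F=F(s)$ and put $\tau=2Fs/(1+2F)$. Convexity of $D$ gives

$$sD'(s)\ge(1+2F)\big(D(s)-D(\tau)\big)\ge(1+2F)D(s)-8F^2s^2 .$$

Since $sF'-F=s^2+s^3$ and $F\ge s(1+s)$,

$$\begin{aligned}f+f^2-sf'&=F+F^2-sF'+\big[sD'-(1+2F)D\big]+D^2\\&\ge s^2(1+s)^2(1-8s^2)-s^2-s^3\\&=s^3(1-7s-16s^2-8s^3)\ \ge\ s^3/8 .\end{aligned}$$

Dividing by $f^2\le4s^2$ gives the lower bound $s/32$.

*Suppose $s\ge1/10$.* Then $f\ge1/11$ by (12). Part (ii) gives

$$f+f^2-sf'\ge f^2-cf\ge(1-11c)f^2\ge f^2/32 .$$

This proves (4). ∎

## V. Phase diagram

### A. Proof of Theorem 1

For the limiting function $f$, define

$$\Lambda(s)=\frac s{f(s)}+\beta s .$$

In the variable $s=h+\Gamma(q)>0$, the fixed-point equation becomes

$$(1-h/s)\,\Lambda(s)=\lambda. \tag{14}$$

The bounds of Theorem 3 do not depend on $M$, so their integrated forms pass to the limit. There are five cases.

1. **Isotropic, $\beta\ge1$.** By Theorem 3(iii) and (12), $\Lambda$ is strictly increasing and $\Lambda(0+)=1$.

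2. **Isotropic, $\beta<1$ and $\lambda\ge3$.** On $(0,1]$, (12) gives $\Lambda\le2+\beta<\lambda$. For $s\ge1$ we have $f_M\ge1/2$, and $A_s\preceq I/s$ gives $sf_M'\le1-f_M\le f_M$. So $\Lambda$ is strictly increasing on $[1,\infty)$.

3. **Hypothesis (b).** Since $f_M\le1$, Theorem 3(ii) gives $sf_M'\le1.086\,(f_M-1/12)\le f_M$. So $\Lambda$ is strictly increasing, and $\Lambda(0+)=0$.

4. **Isotropic, $\lambda\le2/5$.** Parts (i) and (ii) give $f_M'\le2.172$, and $\Gamma'\le\lambda$. The map $q\mapsto f(h+\Gamma(q))$ is a contraction. So (U) holds and $q_*=0$.

5. **Isotropic, $\alpha\ge1$ and $\beta<1$.** The error is non-increasing in $\beta$, and $q_*$ is non-decreasing. It suffices to treat $\beta=\sqrt\alpha$, which belongs to case 1 with $\lambda=1$.

In cases 1–3, any solution of (14) with $h>0$ has $\Lambda(s)>\lambda$. It therefore lies in the interval on which $\Lambda$ is strictly increasing, and it is unique. So (U) holds.

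At $h=0$, equation (14) has exactly one positive solution $s_*$ in cases 1–3, and $q_*=f(s_*)$. The only exception is case 1 with $\lambda\le1$, where it has none and $q_*=0$. This proves the last assertion of the theorem, and Lemma 4 gives $\liminf\mathrm{MMSE}_M\ge1-q_*^2$ in every case.

It remains to attain this bound.

- If $q_*=0$, output zero.
- Under hypothesis (b), apply Lemma 1 with $h=0$. The sequence $s_t$ increases to a positive solution of (14), which must be $s_*$.
- In the isotropic case with $\lambda>1$, fix $0<s'<s_*$. By cases 1 and 2, $\sup_{(0,s']}\Lambda<(1-2\delta)\lambda$ for small $\delta$. The recursion of Lemma 2 converges to a point $s$ with $\Lambda(s)>(1-2\delta)\lambda$, so $s>s'$. Take $s'$ close to $s_*$ and $t$ large. ∎

### B. The exponential prior: proof of Theorem 2

The third moment of an entry is $2$. The filtering equations give $f''(0)=2^2-2=2$, so $f(s)=s+s^2+o(s^2)$. At $\beta=\sqrt\alpha<1$,

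$$f(\Gamma(q))=q+(1-\beta)q^2+o(q^2).$$

By (7), $R(0,q)<R(0,0)$ for some small $q>0$. By continuity, this persists for $\beta$ in an interval $(\beta_1,\sqrt\alpha)$. Fix such a $\beta$.

We have $R(0,0)=(\beta-\log(1+\beta))/(2\alpha)$ and $M^{-1}I(u;Y\mid v)\to\log(1+\beta)/(2\alpha)$. Lemma 3 then gives

$$\limsup M^{-1}I(u,v;Y)<\beta/(2\alpha).$$

Let $(u',v')$ be a sample from the posterior, and put $Q_u=\langle u,u'\rangle/N$ and $Q_v=\langle v,v'\rangle/M$. The I-MMSE formula says that $\partial_\beta I(u,v;Y)=\frac N2(1-\mathbb E\,Q_uQ_v)$, and $\mathbb E\,Q_uQ_v$ is non-decreasing in $\beta$. Hence $\liminf\mathbb E\,Q_uQ_v>0$.

Since $\mathbb E\,Q_u^2\le3$, Cauchy–Schwarz gives $\liminf\mathbb E\,Q_v^2>0$. The identity $\mathrm{MMSE}_M=\mathbb E|v|^4/M^2-\mathbb E\,Q_v^2$ proves the first claim. The derivative of $f\circ\Gamma$ at zero is $\lambda<1$, which proves the second. ∎

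### C. General rank: proof of Theorem 4

For any prior on $\mathbb R^r$ with finite second moment matrix $\Sigma$, Lelarge and Miolane [5] prove

$$\lim\frac{I(X;Y)}N=\frac{\|\Sigma\|_F^2}{4\Delta}-\sup_{Q\succeq0}\Big\{\Psi(Q/\Delta)-\frac{\|Q\|_F^2}{4\Delta}\Big\}.$$

Here $\Psi(Q)=\frac12\mathrm{tr}(Q\Sigma)-I(x;Q^{1/2}x+g)$, with $g$ standard Gaussian.

The vector $Q^{1/2}x$ is centered and log-concave on the subspace that it spans. The I-MMSE formula and Theorem 3(i) give

$$\Psi(Q)\le\frac12\int_0^12s\,\mathrm{tr}(Q\Sigma Q\Sigma)\,ds\le\frac{\Delta_c}2\|Q\|_F^2 .$$

So the supremum is zero for $\Delta\ge2\Delta_c$. The mutual information is concave in $1/\Delta$, so its derivative converges to that of the limit for $\Delta>2\Delta_c$. By the I-MMSE formula, the minimum error per entry tends to $\|\Sigma\|_F^2$. This is the error of the zero estimator. ∎

## VI. Discussion and perspective

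For the priors and parameters of Theorem 1, the optimality of message passing conjectured in [1] holds against all estimators, with no complexity assumption. The wide hard phases found there depend on non-convexity. In particular, an isotropic $\ell_1$-ball or Laplace prior does not reproduce the phase diagram of a sparse prior.

Several questions are not settled here.

- For isotropic priors, we do not determine the hard phase inside the window $\alpha<1$, $\beta<1$, $2/5<\lambda<3$. The constants $2/5$ and $3$ are not optimized. It is natural to ask whether the exponential prior has the widest hard phase.
- Theorem 2 exhibits a gap between state evolution and the Bayes error. It does not prove computational hardness.
- The exact results concern rank one and the Gaussian channel. At higher rank we obtain only the threshold bound of Theorem 4. Exact optimality there would seem to require a matrix version of (4).

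## References

1. T. Lesieur, F. Krzakala, L. Zdeborová, Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications, *J. Stat. Mech.* (2017); arXiv:1701.00858.
2. H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
3. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Struct. Algorithms* 30 (2007).
4. Y. T. Lee, S. Vempala, Eldan's stochastic localization and the KLS conjecture, *Ann. Math.* 199 (2024).
5. M. Lelarge, L. Miolane, Fundamental limits of symmetric low-rank matrix estimation, *Probab. Theory Relat. Fields* 173 (2019); arXiv:1611.03888.
6. L. Miolane, Fundamental limits of low-rank matrix estimation: the non-symmetric case, arXiv:1702.00473.
7. Y. Deshpande, A. Montanari, Information-theoretically optimal sparse PCA, *ISIT* (2014).
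8. Y. Deshpande, E. Abbe, A. Montanari, Asymptotic mutual information for the binary stochastic block model, *ISIT* (2016).
9. A. Montanari, R. Venkataramanan, Estimation of low-rank matrices via approximate message passing, *Ann. Statist.* 49 (2021).
10. D. Fu, C. Jones, Y. Sohn, A. S. Wein, Degree-$o(n)$ optimality of approximate message passing, arXiv:2611.35830.
11. Y. Deshpande, A. Montanari, E. Richard, Cone-constrained principal component analysis, *NIPS* (2014).
12. A. Montanari, E. Richard, Non-negative principal component analysis, *IEEE Trans. Inf. Theory* 62 (2016).
13. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).
14. Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075.
15. B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, arXiv:2412.15044.
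16. Y. Chen, B. Klartag, preprint on the sharp thin-shell inequality (2026).
17. B. Letwin, preprint on the KLS constant (2026). References 16 and 17 are cited from memory, for attribution. The argument we take from them is reproduced in full in the Appendix.
18. B. Klartag, Logarithmically-concave moment measures I, *Lecture Notes in Math.* 2116 (2014).
19. M. Fathi, Stein kernels and moment maps, *Ann. Probab.* 47 (2019).
20. M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, *Geom. Funct. Anal.* 25 (2015).
21. E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.* 325 (2014).
22. R. Berthier, A. Montanari, P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, *Inf. Inference* 9 (2020).
23. F. Krzakala, J. Xu, L. Zdeborová, Mutual information in rank-one matrix estimation, *ITW* (2016).
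24. F. Benaych-Georges, R. R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, *J. Multivariate Anal.* 111 (2012).
25. D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inf. Theory* 51 (2005).

## Appendix: The moment-measure computation

We prove Lemma 5 and Theorem 3(i). The computation follows [16–18], except that we retain and use the term containing $\nabla^2V$.

**Regularization.** Write $e^{-V}=e^{-s|x|^2/2}g$ with $g$ log-concave. Convolve $g$ with a narrow Gaussian, restrict to a large ball, normalize, and translate to mean zero. This preserves $\nabla^2V\succeq sI$, and all central moments converge. Both sides of Lemma 5 are continuous functions of the covariance $A$ and the tensor $T$. So we may assume that $\nu$ is centered and supported on a ball, with $V$ smooth up to the boundary.

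For such $\nu$, we use the following result ([18], Theorem 1.1 and the existence and regularity results recalled there). There is a smooth convex $\psi:\mathbb R^M\to\mathbb R$ with $\int e^{-\psi}=1$ such that $X=\nabla\psi(\xi)$ has law $\nu$ when $\xi$ has density $e^{-\psi}$. Its Hessian $H=\nabla^2\psi$ is positive definite and bounded, and

$$\log\det H=-\psi+V(\nabla\psi). \tag{15}$$

Expectations below are over $\xi$. Subscripts on $\psi$ and $V$ denote derivatives, and $(\psi^{ij})=H^{-1}$.

**Moments.** Integration by parts gives $\mathbb EH=A$ and $T_{ijk}=\mathbb E[H_{ij}X_k]+\mathbb E[H_{ik}X_j]$. Permuting the indices shows that $\mathbb E[H_{ij}X_k]=T_{ijk}/2$. The variables $X_k/\sqrt{a_k}$ are centered and orthonormal, so Bessel's inequality gives

$$\mathrm{Var}(H_{ij})\ge\tfrac14\,a_ia_j\sum_kt_{ijk}^2 . \tag{16}$$

**The differential identity.** With repeated indices summed, define

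$$Lg=\psi^{ij}\partial_{ij}g-V_j(\nabla\psi)\,\partial_jg,\qquad \mathcal E(g,g')=\psi^{ij}\,\partial_ig\,\partial_jg' .$$

Differentiating (15) once shows that $\mathbb E[g'Lg]=-\mathbb E\,\mathcal E(g,g')$ for compactly supported Lipschitz $g'$. Differentiating it twice gives

$$LH=-H+Q+H(\nabla^2V)H,\qquad Q_{kl}=\psi^{im}\psi^{jn}\psi_{ijk}\psi_{mnl}.$$

Let $B=\mathrm{diag}(b_i)$ with $b_i\ge0$, and put

$$\Phi=\mathrm{tr}(BHBH),\qquad \mathcal D=\psi^{mn}\,\mathrm{tr}(B\,\partial_mH\,B\,\partial_nH),\qquad \mathcal K=\mathrm{tr}(BHBH^2).$$

We claim that $\mathrm{tr}(BHBQ)\ge\mathcal D$ pointwise. Both sides are invariant under linear changes of coordinates, with $B$ transforming like $H^{-1}$. At the given point we may therefore assume that $H=I$ and that $B$ is diagonal, with entries $\tilde b_i$. The claim becomes $\sum\tilde b_k^2\psi_{ijk}^2\ge\sum\tilde b_i\tilde b_j\psi_{ijk}^2$, which holds by the symmetry of $\psi_{ijk}$. As $\nabla^2V\succeq sI$, it follows that

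$$\tfrac12L\Phi=\mathcal D+\mathrm{tr}(BHB\,LH)\ge2\mathcal D-\Phi+s\mathcal K. \tag{17}$$

**Integration.** Let $\chi_n=(1-(\psi-\min\psi)/n)_+$. These functions have compact support and increase to $1$. Since $L\psi=M-\langle\nabla V(X),X\rangle$ is bounded,

$$\mathbb E\,\mathcal E(\chi_n,\chi_n)=n^{-1}\mathbb E[\chi_nL\psi]\to0 .$$

The function $\Phi$ is bounded, and $\mathcal E(\Phi,\Phi)\le4\Phi\mathcal D$ by Cauchy–Schwarz. Multiplying (17) by $\chi_n^2$ and integrating by parts gives

$$\mathbb E\,\chi_n^2(2\mathcal D-\Phi+s\mathcal K)\le o(1)\,\big(\mathbb E\,\chi_n^2\mathcal D\big)^{1/2}.$$

Hence $\mathbb E\mathcal D<\infty$ and $2\,\mathbb E\mathcal D+s\,\mathbb E\mathcal K\le\mathbb E\Phi$.

The Brascamp–Lieb inequality for $e^{-\psi}$ states that $\mathrm{Var}(g)\le\mathbb E\,\mathcal E(g,g)$. Applied to the entries of $B^{1/2}HB^{1/2}$, it gives

$$\mathbb E\Phi-\sum_ib_i^2a_i^2=\sum_{i,j}b_ib_j\mathrm{Var}(H_{ij})\le\mathbb E\mathcal D .$$

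Combining the last two inequalities,

$$\sum_{i,j}b_ib_j\mathrm{Var}(H_{ij})+s\,\mathbb E\mathcal K\le\sum_ib_i^2a_i^2 . \tag{18}$$

**Proof of Lemma 5.** Expand $\mathbb E\|H^{1/2}(BH-2AB)\|_F^2\ge0$ and use $\mathbb EH=A$. This gives

$$\mathbb E\mathcal K\ge4\,\mathbb E\,\mathrm{tr}(HBHAB)-4\,\mathrm{tr}(A^3B^2)=2\sum_{i,j}b_ib_j(a_i+a_j)\mathrm{Var}(H_{ij}).$$

Insert this and (16) into (18):

$$\sum_{i,j,k}t_{ijk}^2\,(a_ib_i)(a_jb_j)\big(1+2s(a_i+a_j)\big)\le4\sum_i(a_ib_i)^2 .$$

Finally, $1+2s(a_i+a_j)\ge\sqrt{(1+4sa_i)(1+4sa_j)}$. The choice $a_ib_i=\gamma(a_i)/\sqrt{1+4sa_i}$ proves the lemma. ∎

**Proof of Theorem 3(i).** Center the prior and regularize it as above, with zero curvature. Inequality (18) with $B=I$ gives $\mathbb E\,\mathrm{tr}H^2\le2\,\mathrm{tr}\,\Sigma^2$.

Let $G$ be an independent standard Gaussian vector. Let $g$ be a smooth compactly supported vector field, evaluated at $\sqrt sX+G$. Integrating by parts first in $\xi$ and then in $G$,

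$$\mathbb E\langle X,g\rangle=\sqrt s\,\mathbb E\,\mathrm{tr}(H\nabla g)=\sqrt s\,\mathbb E\langle HG,g\rangle\le\big(2s\,\mathrm{tr}\,\Sigma^2\big)^{1/2}\big(\mathbb E|g|^2\big)^{1/2}.$$

The inequality between the outer terms survives the removal of the regularization. Taking the supremum over $g$ gives

$$\mathbb E\big|\mathbb E[X\mid\sqrt sX+G]\big|^2\le2s\,\mathrm{tr}\,\Sigma^2 .$$

The left side equals $M(f(s)-f(0))$. ∎
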